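# The Exact Dimension of a Global Positively Scale-Invariant Space for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng et al. showed that a ReLU network with $m$ weights and $H$ hidden nodes is determined, up to positive scaling, by the values of $m-H$ basis paths. Their theorem needs all weights to be nonzero and the signs of $H$ skeleton weights to be known. We remove both hypotheses and find the least number of continuous invariants that is then required. Let $h_1,\dots,h_{L-1}$ be the hidden widths, and let $\kappa$ be the largest sum of $h_l-1$ over pairwise non-adjacent hidden layers. First, if the skeleton signs are known, then $m-H$ explicit invariants suffice even when weights vanish. Second, if no sign is known, then exactly $m-H+\kappa$ invariants are needed to describe all networks in which some input is connected to some output. Finally, for architectures with biases, exactly $m-H+\kappa+1$ are needed on the entire weight space. This number is also sufficient without biases. For deep networks of constant width, it is about $H/2$ smaller than the $m$ coordinates of the known global description by balanced weights.

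## 1 Introduction

Multiplying the weights that enter a hidden ReLU node by $c>0$, and dividing the weights that leave it by $c$, does not affect the output of the network. Meng et al. (2019) proposed to remove this redundancy by working with invariants of the scaling group $\mathcal G$. Their main result (Theorem 3.6 and Corollary 3.8 there) says that $m-H$ basis path values decide whether two weight vectors are related by a scaling. These values are the coordinates of their $\mathcal G$-space.

The result has two restrictions. The signs of the free skeleton weights, one for each hidden node, must be fixed in advance. Also, points of $\mathcal G$-space have no zero coordinate, which amounts to assuming that no weight vanishes. A better choice of paths cannot remove the second restriction. The weight vector equal to $1$ on a path $p$ and $0$ elsewhere differs from the zero vector in the value of $p$ alone, so every path would be needed.

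This leaves the following question: *how many continuous scale-invariant coordinates are needed to describe all networks of a given architecture, whatever their signs and zeros?*

We answer it for fully connected and convolutional architectures of every depth and width. The answer involves

$$
\kappa=\max\Big\{\sum_{l\in I}(h_l-1):\ I\subseteq\{1,\dots,L-1\}\text{ contains no two consecutive integers}\Big\}. \tag{1}
$$

| Weight vectors described | Coordinates | Reference |
|---|---|---|
| no zeros, skeleton signs known | $m-H$ | Meng et al. (2019) |
| all | at most $m$ | balanced weights, Leroy et al. (2026) |
| zeros allowed, skeleton signs known | exactly $m-H$ | Theorem 3.3(a) |
| all with a nonzero input-to-output path | exactly $m-H+\kappa$ | Theorem 3.3(b) |
| all, with biases | exactly $m-H+\kappa+1$ | Theorem 3.3(c) |
| all, without biases | $m-H+\kappa$ or one more | Theorem 3.3(c) |

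The argument has four steps. First, we map the weights to a flow on the edges whose conservation law treats positive and negative values differently. Second, we use this asymmetry to discard the coordinates on a matching of the hidden nodes without losing their signs. Third, we save one more coordinate per layer, using a system of equations that stays regular where hidden nodes are disconnected. Finally, we prove the lower bounds by the Borsuk–Ulam theorem and a degree argument.

## 2 Backgrounds

### 2.1 Related Works

The number $m-H$ appears as the generic rank of the path Jacobian in Neyshabur et al. (2016). Verbockhaven (2026) gives a recent proof for directed acyclic graphs. Grillo and Montúfar (2026) show that $m-H$ is also the functional dimension of networks with biases whose input and hidden widths are at least two. These numbers are measured at regular points, and they do not count the coordinates needed globally.

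Two works are closest to ours. Stock and Gribonval (2023, Theorem 1) allow zero weights, provided that every hidden node lies on a nonzero input-to-output path. They identify the scaling class from all path values together with all weight signs. Leroy et al. (2026) treat every weight vector. Following the Kempf–Ness approach, they identify the quotient by scaling with the set of balanced weights in $\mathbb R^m$. The singularities of that set are studied by Nurisso et al. (2026). Our question asks for the smallest Euclidean space into which this quotient maps continuously and injectively.

General results on separating invariants use about twice the dimension of the quotient (Dufresne and Jeffries, 2016; Dym and Gortler, 2022). When all hidden widths are at least two we have $m\ge 2H$, so such a count does not improve on $m$.

Several of our tools are borrowed. The flow in Section 4.1 is a signed and asymmetric variant of the synaptic flow score of Tanaka et al. (2020), which obeys a similar conservation law. Lemma 4.5 adapts the classical embedding of a product of spheres as a hypersurface. The lower bounds follow the van Kampen–Flores method of applying the Borsuk–Ulam theorem to pairs of points (see Matoušek, 2003). Gaining a last dimension by closing up a local obstruction is in the spirit of Skopenkov (2003).

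### 2.2 ReLU Neural Networks

An architecture has nonempty layers $V_0,\dots,V_L$, where $L\ge2$ and $h_l=|V_l|$. The nodes of $V_0$ are inputs, those of $V_L$ are outputs, and the other $H$ nodes are hidden. There is at least one edge from each node of $V_{l-1}$ to each node of $V_l$. Parallel edges are allowed. This covers convolutional networks, with feature maps as nodes and kernel entries as edges.

Any subset of the non-input nodes may have biases. A bias is an edge from an additional constant node. The inputs and the constant node are called *sources*.

Let $E$ be the edge set, $m=|E|$ and $\mathcal W=\mathbb R^E$. We write $e=(u,v)$ for an edge with tail $u$ and head $v$. The edges entering and leaving $v$ form the sets $\mathrm{In}(v)$ and $\mathrm{Out}(v)$, whose union is $E_v$. A *path* runs from a source to an output, and its *value* is the product of its weights.

For given $w\in\mathcal W$, a node is *reachable* if nonzero edges lead to it from a source, and *co-reachable* if nonzero edges lead from it to an output. Sources are reachable and outputs are co-reachable. A node or an edge is *live* if it lies on a path of nonzero value.

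## 3 Global Positively Scale-Invariant Space of ReLU Networks

We first identify what continuous invariants can distinguish, and then state the main theorem. All proofs are in the Appendix.

### 3.1 Positive Scaling in the Presence of Zero Weights

Take $c_v>0$ at each hidden node, and put $c_v=1$ at the other nodes. The corresponding scaling is

$$g_c(w)_e=c_v\,w_e/c_u,\qquad e=(u,v).$$

These maps form the group $\mathcal G$. We write $w\sim_{\mathcal G}w'$ when $w$ and $w'$ lie in one orbit.

Let $\bar w$ be obtained from $w$ by setting all non-live edges to zero. We write $w\approx w'$ if $\bar w\sim_{\mathcal G}\bar w'$. When every hidden node is live we have $\bar w=w$. On such vectors, which include those considered by Meng et al., the relations $\approx$ and $\sim_{\mathcal G}$ agree. The following standard fact explains why $\approx$ is the relation to use elsewhere.

**Lemma 3.1.** *The vector $\bar w$ lies in the closure of the orbit of $w$. Hence every continuous $\mathcal G$-invariant function on $\mathcal W$ is constant on the classes of $\approx$.*

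In particular, networks with $w\approx w'$ have the same output on every input.

### 3.2 The Invariant Space and Its Dimension

**Definition 3.2 (complete representation).** A *complete representation* of $\mathcal D\subseteq\mathcal W$ is a continuous map $\Phi:\mathcal D\to\mathbb R^N$ such that

$$\Phi(w)=\Phi(w')\iff w\approx w'\qquad\text{for all }w,w'\in\mathcal D.$$

The least possible $N$ is denoted by $n(\mathcal D)$.

For a set of edges $S$ with prescribed signs $\varepsilon_e\in\{\pm1\}$, put

$$\mathcal W_S=\{w:\varepsilon_ew_e\ge0\text{ for all }e\in S\}.$$

We call $S$ a *skeleton* if it consists of one outgoing edge of each hidden node. The free skeleton weights of Meng et al. are an example.

Let $\mathcal W^*$ be the set of weight vectors with a nonzero path from an input to an output. Every network outside $\mathcal W^*$ computes a constant function.

**Theorem 3.3.** *For every architecture of Section 2.2, with $\kappa$ as in (1), the following hold.*

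*(a) If $S$ is a skeleton, then $n(\mathcal W_S)=m-H$.*

*(b) $n(\mathcal W^*)=m-H+\kappa$.*

*(c) $m-H+\kappa\le n(\mathcal W)\le m-H+\kappa+1$. Moreover,*

$$n(\mathcal W)=m-H+\kappa+1$$

*if every hidden node has a bias, and also if there are no biases and $L\le3$.*

Consider networks with biases. With one hidden layer, $n(\mathcal W)=m$, so no coordinate can be saved globally. With two hidden layers, $n(\mathcal W)=m-\min(h_1,h_2)$. With $2j$ hidden layers of equal width, $n(\mathcal W)=m-H/2-j+1$.

## 4 Construction of the Coordinates

Three methods give the upper bounds. The first two are explicit and take $O(m)$ arithmetic operations and sign tests. The third is topological.

### 4.1 Skewed-Flow Method

Let $\phi(t)=|t|+t/2$. This function is positively homogeneous, and it is positive for $t\ne0$. Set $\alpha_u=1$ at sources and $\beta_v=1$ at outputs. At hidden nodes, one forward pass and one backward pass compute

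$$\alpha_v=\sum_{e=(u,v)}\alpha_u\,\phi(w_e),\qquad \beta_u=\sum_{e=(u,v)}|w_e|\,\beta_v .$$

The *skewed flow* of $w$ is the vector $\Psi(w)\in\mathbb R^E$ given by

$$\Psi(w)_e=\alpha_u\,w_e\,\beta_v,\qquad e=(u,v).$$

For $x\in\mathbb R^E$ and a hidden node $v$, define the *mass* and the *imbalance*

$$\rho_v(x)=\sum_{e\in\mathrm{Out}(v)}|x_e|,\qquad \mu_v(x)=\sum_{e\in\mathrm{In}(v)}\phi(x_e)-\rho_v(x).$$

Let $X$ be the cone on which all imbalances vanish.

**Lemma 4.1.** *The map $\Psi$ is a complete representation of $\mathcal W$ with values in $X$. From $\Psi(w)$, a weight vector $\hat w\approx w$ can be computed in $O(m)$ operations.*

### 4.2 Matching Method

For an edge $e=(u,v)$ between hidden nodes, put $P_e=\mu_u+\mu_v$. The coordinate $x_e$ contributes $\phi(x_e)-|x_e|=x_e/2$ to this sum. Thus

$$P_e(x)=\tfrac12x_e+\big(\text{a function of the other coordinates in }E_u\cup E_v\big). \tag{2}$$

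On $X$, this equation determines $x_e$ together with its sign.

**Theorem 4.2.** *Let $M$ be a matching of hidden nodes. Let $S$ be a set of edges with distinct hidden tails, none of which shares an endpoint with an edge of $M$. Deleting the coordinates in $M\cup S$ from $\Psi$ gives a complete representation of $\mathcal W_S$. It can be evaluated, and inverted up to $\approx$, in $O(m)$ operations.*

Fix one node $o_l$ in each layer and call these nodes the *spine*. For each $1\le l<L$, fix a *spine edge* $(o_l,o_{l+1})$.

**Corollary 4.3.** *Theorem 4.2 gives complete representations with*

1. *$m-H$ coordinates, when the signs of a skeleton are prescribed;*
2. *$m-H+\kappa$ coordinates, when only the signs of the $L-1$ spine edges are prescribed;*
3. *at most $m-H+\kappa+\lfloor L/2\rfloor$ coordinates on all of $\mathcal W$.*

The first two counts are optimal, as shown in Section 7.6.

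### 4.3 Collar Method

From now on, $M$ is a maximum matching of the hidden nodes outside the spine. For $1\le l<L$, define

$$T_l=\max_{v\in V_l}\rho_v,\qquad Q_l=T_l\,\mu_{o_l}-\sum_{v\in V_l\setminus\{o_l\}}\rho_v\,\mu_v .$$

Also put $G=\sum_{v\in V_{L-1}}\rho_v$. All the functions $P_e$ and $Q_l$ vanish on $X$.

A family $F=(F_1,\dots,F_r)$ of continuous functions on $\mathbb R^E$ is called *regular at $x$* if, for some set $B$ of $r$ coordinates, the map $y\mapsto(F(y),y_{E\setminus B})$ is injective near $x$. By invariance of domain, this map is then a chart. Regularity is an open condition.

The next lemma is the main step. It needs only one node of positive mass in each relevant layer, and that node may lie off the spine.

**Lemma 4.4.** *Let $x\in X$, $M'\subseteq M$ and $J\subseteq\{l:T_l(x)>0\}$. The family consisting of $P_e$ for $e\in M'$ and $Q_l$ for $l\in J$ is regular at $x$. If $G(x)=1$, the family remains regular after $G-1$ is added.*

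The following lemma turns each equation of a triangular regular system into a saved coordinate.

**Lemma 4.5.** *Let $F_1,\dots,F_r$ be continuous functions on $\mathbb R^p$ that vanish on a set $Y$. Let $e_1,\dots,e_r$ be distinct coordinates. Suppose that, whenever $i\le j$,*

1. *$F_i$ does not depend on the coordinate $e_j$;*
2. *$(F_1,\dots,F_i)$ is regular at every $x\in Y$ with $x_{e_j}\ne0$.*

*Then there is a continuous injection $Y\to\mathbb R^{p-r}$.*

## 5 Conclusion

Allowing zero weights does not increase the dimension $m-H$ of $\mathcal G$-space, once path values are replaced by skewed flows. Allowing arbitrary signs increases it by exactly $\kappa$ on $\mathcal W^*$. With biases, covering the remaining weight vectors costs exactly one more coordinate.

We have not decided whether this last coordinate is needed for bias-free networks with $L\ge4$, or for arbitrary partial bias patterns. In the bias-free case, $\mathcal W\setminus\mathcal W^*$ is the single class of the zero network. The optimal maps in Theorem 3.3(b) and (c) come from an existence argument, while the linear-time maps of Corollary 4.3 use at most $\lfloor L/2\rfloor$ additional coordinates. Like the theorem they extend, our results concern equivalence under scaling. They do not account for other symmetries of the network function.

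# Appendix

## 6 Some Concepts in Topology and Graph Theory

We use the following classical results. For the first two, see Hatcher (2002, Section 2.B).

**Invariance of domain.** A continuous injection from an open subset of $\mathbb R^p$ into $\mathbb R^p$ is a homeomorphism onto an open set.

**Borsuk–Ulam theorem.** Every continuous map $S^{N-1}\to\mathbb R^{N-1}$ identifies two antipodal points. Every continuous odd map $S^{N-1}\to S^{N-1}$ has odd degree. For $N=1$, degree is taken in reduced homology.

**Collar theorem (Brown, 1962).** If $R^+$ is a metrizable topological manifold with boundary $R$, there is an embedding $\chi:R\times[0,1)\to R^+$ with $\chi(y,0)=y$.

**Parity of a single zero.** Let $Z$ be a closed $N$-manifold with $N\ge1$, and let $\Delta:Z\to\mathbb R^N$ be continuous with exactly one zero. Then the local degree of $\Delta$ at this zero is even. Indeed, modulo $2$ it is the image of the fundamental class of $Z$ in $H_N(\mathbb R^N,\mathbb R^N\setminus0;\mathbb F_2)$, and this map factors through $H_N(\mathbb R^N;\mathbb F_2)=0$.

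**König's theorem.** In a bipartite graph, the size of a maximum matching equals the number of vertices minus the size of a maximum independent set.

## 7 Proofs of Theoretical Results

### 7.1 Proofs of Lemma 3.1 and Lemma 4.1

*Proof of Lemma 3.1.* For a hidden node $v\in V_l$, put $\pi_v=L-l$ if $v$ is not reachable, and $\pi_v=-l$ if $v$ is reachable but not co-reachable. Put $\pi_v=0$ at all other nodes. The scaling $c_v=t^{\pi_v}$ fixes every live edge.

Let $e=(u,v)$ be nonzero and not live. If $u\in V_l$ is not reachable, then $\pi_v\le L-l-1<\pi_u$. If $u$ is reachable, then $v$ is reachable and not co-reachable. For $v\in V_l$ this gives $\pi_v=-l$, while $\pi_u\in\{0,-(l-1)\}$. In both cases $\pi_v<\pi_u$. Therefore $g_c(w)\to\bar w$ as $t\to\infty$. $\square$

*Proof of Lemma 4.1.* The map $\Psi$ is continuous. By induction over the layers, $g_c$ replaces $\alpha_v$ by $c_v\alpha_v$ and $\beta_v$ by $\beta_v/c_v$. So $\Psi$ is invariant, and by Lemma 3.1 it is constant on the classes of $\approx$.

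Let $x=\Psi(w)$. At each hidden node,

$$\sum_{e\in\mathrm{In}(v)}\phi(x_e)=\alpha_v\beta_v=\rho_v(x),$$

so $x\in X$. We have $\alpha_u>0$ exactly when $u$ is reachable, and $\beta_v>0$ exactly when $v$ is co-reachable. Hence $x_e\ne0$ exactly when $e$ is live.

Define $\hat w$ from $x$ as follows. Put $\hat w_e=0$ if $x_e=0$. For the other edges $e=(u,v)$, put $\hat w_e=x_e$ if $u$ is a source, and $\hat w_e=x_e/\rho_u(x)$ if $u$ is hidden. These values equal $w_e\beta_v$ and $w_e\beta_v/\beta_u$, respectively. Thus $\hat w=g_c(\bar w)$, where $c_v=\beta_v$ at live hidden nodes and $c_v=1$ elsewhere. So $x$ determines the class of $w$. $\square$

### 7.2 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* By Lemma 4.1, it suffices to recover the deleted coordinates of $x=\Psi(w)$. For $e=(u,v)\in M$, no other edge of $E_u\cup E_v$ was deleted, so (2) gives $x_e$.

Now process the edges $e=(u,v)\in S$ in increasing order of the layer of $u$. When $e$ is reached, all other coordinates in $E_u$ are known. The equation $\mu_u(x)=0$ gives $|x_e|$, and $x_e=\varepsilon_e|x_e|$. Each edge is used a bounded number of times. $\square$

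*Proof of Corollary 4.3.* For the first count, take a skeleton and the empty matching.

For the second, consider the graph induced on the hidden nodes outside the spine. It is bipartite and has $H-(L-1)$ vertices. A set of its vertices is independent exactly when it does not meet two consecutive layers, so the largest independent set has size $\kappa$. By König's theorem, a maximum matching has size

$$|M|=H-(L-1)-\kappa. \tag{3}$$

Use this matching, with $S$ the set of spine edges.

For the third, take $S=\emptyset$ and a maximum matching of all hidden nodes. The same argument leaves $m-H+\max_I\sum_{l\in I}h_l$ coordinates, where $I$ ranges as in (1). Every such $I$ has at most $\lfloor L/2\rfloor$ elements. $\square$

### 7.3 Proof of Lemma 4.4

Let $F$ be the given family, with each $Q_l$ divided by the positive constant $T_l(x)$. This division does not affect regularity.

**Step 1: multipliers.** Let $\Lambda$ be the space of coefficient vectors $\xi=(s,t,\tau)$ for $F$. Here $s_e$ multiplies $P_e$, $t_l$ multiplies $Q_l/T_l(x)$, and $\tau$ multiplies $G-1$. Coefficients of functions outside the family are fixed at zero. Thus $\dim\Lambda$ is the number of functions in $F$.

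For a hidden node $v\in V_l$, put $r_v=\rho_v(x)/T_l(x)\in[0,1]$ if $l\in J$, and $r_v=0$ otherwise. Define linear forms on $\Lambda$ by

$$\lambda_{o_l}=t_l,\qquad \lambda_v=s_{e(v)}-r_vt_l\quad(v\in V_l\setminus\{o_l\}),\qquad 1\le l<L.$$

Here $e(v)$ is the edge of $M'$ at $v$, and $s_{e(v)}=0$ if there is no such edge. Put $\lambda_v=0$ at non-hidden nodes. For $e=(u,v)$ and $\sigma\in[-1,1]$, put

$$\ell_{e,\sigma}=(\sigma+\tfrac12)\lambda_v-\sigma\lambda_u+\sigma\tau\,\mathbb I(u\in V_{L-1}).$$

Let $\Sigma$ be the compact set of vectors $\sigma\in[-1,1]^E$ with $\sigma_e=\operatorname{sgn}x_e$ whenever $x_e\ne0$.

Let $y,y'$ lie within a small distance $\epsilon$ of $x$. There is $\sigma\in\Sigma$ with $|y_e|-|y'_e|=\sigma_e(y_e-y'_e)$ for all $e$. We then have

$$\langle\xi,F(y)-F(y')\rangle=\sum_e\ell_{e,\sigma_e}(\xi)\,(y_e-y'_e)+O\big(\epsilon\,\|\xi\|\,\|y-y'\|\big). \tag{4}$$

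To see this, replace the factors $T_l$ and $\rho_v$ in $Q_l$ by their values at $x$. The identity then holds without an error term. The replacement changes $Q_l$ by a sum of products of two Lipschitz functions, both vanishing at $x$ because $\mu(x)=0$. Each such product has Lipschitz constant $O(\epsilon)$ on the $\epsilon$-ball.

**Step 2: the nonzero edges.** For $x_e\ne0$, write $\ell_e=\ell_{e,\operatorname{sgn}x_e}$. We claim that the common kernel of these forms is

$$U=\{\xi\in\Lambda:\ \tau=0,\text{ and }\lambda_v(\xi)=0\text{ whenever }\rho_v(x)>0\}.$$

Since $x\in X$, each hidden endpoint of a nonzero edge has positive mass. So every $\ell_e$ vanishes on $U$.

Conversely, suppose that every $\ell_e$ vanishes at $\xi$. Then

$$0=\sum_{x_e\ne0}x_e\,\ell_e(\xi)=\sum_{v\text{ hidden}}\lambda_v(\xi)\mu_v(x)+\tau G(x)=\tau G(x).$$

Either $\tau$ is fixed at zero or $G(x)=1$, so $\tau=0$. For a nonzero edge $e=(u,v)$, the equation $\ell_e(\xi)=0$ now shows that $\lambda_v(\xi)=0$ implies $\lambda_u(\xi)=0$. Every node of positive mass is joined to an output by nonzero edges. Hence $\xi\in U$.

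**Step 3: the level edges.** Call an edge $(u,v)$ between hidden nodes *level* if $\lambda_u=\lambda_v$ identically on $U$. For a level edge, the restriction of $\ell_{e,\sigma}$ to $U$ is $\lambda_v/2$, which does not depend on $\sigma$. We claim that these restrictions span the dual space of $U$.

Let $\xi=(s,t,0)\in U$ be such that $\lambda(\xi)$ vanishes at both endpoints of every level edge. We must show that $\xi=0$.

Suppose that $t\ne0$, and choose $l$ with $|t_l|$ maximal. Then $l\in J$. Choose $u\in V_l$ with $r_u=1$, so that $\lambda_u=0$ on $U$. If $u$ is the spine node or is not covered by $M'$, then $\lambda_u=\pm t_l$, a contradiction.

Thus some $e\in M'$ joins $u$ to a node $z$ in an adjacent layer $l'$. The identity $s_e=t_l$ holds on all of $U$, and therefore so does

$$\lambda_z=t_l-r_zt_{l'}.$$

There are two cases.

- If $r_z=0$, then $\lambda_z=\lambda_{o_l}$ on $U$. An edge between $o_l$ and $z$ is therefore level.
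- If $r_z>0$, then $z$ has positive mass, so $t_l=r_zt_{l'}$ holds on $U$. At the chosen vector $\xi$, the maximality of $|t_l|$ and the bound $r_z\le1$ force $r_z=1$. Thus $t_l=t_{l'}$ on all of $U$, and an edge between $o_l$ and $o_{l'}$ is level.

In both cases $o_l$ is an endpoint of a level edge. Hence $t_l=\lambda_{o_l}(\xi)=0$, a contradiction. We conclude that $t=0$.

Now let $e=(u,v)\in M'$. Since $t=0$, we have $\lambda_u(\xi)=\lambda_v(\xi)=s_e$. If an endpoint has positive mass, then $s_e=0$. Otherwise $r_u=r_v=0$, so $e$ is level, and again $s_e=0$. This proves the claim.

**Step 4: the chart.** Choose a set $B_1$ of nonzero edges whose forms are a basis of the annihilator of $U$. Choose a set $B_2$ of level edges whose restricted forms are a basis of the dual of $U$. These sets are disjoint, and $B=B_1\cup B_2$ has $\dim\Lambda$ elements.

For every $\sigma\in\Sigma$, the forms $\ell_{e,\sigma_e}$ with $e\in B$ have common kernel $\{0\}$. Indeed, those from $B_1$ force $\xi\in U$, and those from $B_2$ then force $\xi=0$. So they form an invertible square matrix. By compactness of $\Sigma$, its least singular value is bounded below by a constant $\gamma>0$.

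If $y-y'$ is supported on $B$, then (4) gives

$$\|F(y)-F(y')\|\ge(\gamma-O(\epsilon))\,\|y-y'\|.$$

Hence $y\mapsto(F(y),y_{E\setminus B})$ is injective near $x$. $\square$

### 7.4 Proof of Lemma 4.5

For $1\le j\le r+1$, let $W_j$ be the coordinate space obtained by deleting $e_j,\dots,e_r$, and let $Y_j\subseteq W_j$ be the projection of $Y$. Then $W_{j+1}=W_j\times\mathbb R$, $W_{r+1}=\mathbb R^p$ and $\dim W_1=p-r$.

By the first hypothesis, $F_1,\dots,F_j$ are functions on $W_j$. A set $B$ that witnesses regularity cannot contain a coordinate on which the family does not depend. So regularity is unaffected by adding or deleting such coordinates.

For $1\le j\le r$, let $O_j\subseteq W_j$ be the open set on which $(F_1,\dots,F_i)$ is regular for every $i\le j$. Put

$$R_j^+=\{y\in O_j:F_1(y)=\dots=F_{j-1}(y)=0,\ F_j(y)\ge0\},\qquad R_j=\{y\in R_j^+:F_j(y)=0\}.$$

The charts given by regularity show that $R_j^+$ is a topological manifold with boundary $R_j$. Define

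$$A_0=W_1,\qquad A_j=Y_{j+1}\cup(R_j\times\mathbb R)\subseteq W_{j+1}.$$

Since $Y\subseteq A_r$, it suffices to construct a continuous injection $\Gamma_j:A_j\to A_{j-1}$ for each $j$.

Take a collar $\chi:R_j\times[0,1)\to R_j^+$. It is injective and $\chi(y,0)=y$, so $F_j(\chi(y,s))>0$ for $s>0$. Put

$$d(y)=\min\{1,\operatorname{dist}(y,W_j\setminus O_j)\}.$$

There is a continuous function $\delta:R_j\to(0,1)$ such that

$$\|\chi(y,s)-y\|\le d(y)\qquad\text{for }0\le s\le\delta(y).$$

Indeed, a small constant works near each point of $R_j$, and a partition of unity combines these constants. Fix a homeomorphism $\theta:\mathbb R\to(0,1)$ and define

$$\Gamma_j(y,t)=\begin{cases}\chi\big(y,\delta(y)\theta(t)\big),&y\in O_j,\\ y,&y\notin O_j.\end{cases}$$

The functions $F_1,\dots,F_j$ vanish on $A_j$, so $y\in R_j$ in the first case. In the second case $(y,t)\in Y_{j+1}$, and the second hypothesis forces $t=0$.

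Each branch is therefore injective. The images of the two branches are disjoint, because $F_j$ is positive on the first and zero on the second. The map is continuous on the relatively open set where $y\in O_j$. It is also continuous at each point $(y_0,0)$ with $y_0\notin O_j$, since

$$\|\Gamma_j(y,t)-y\|\le d(y)\le\|y-y_0\|.$$

Finally, the image lies in $R_j^+\cup Y_j$. For $j\ge2$ we have $R_j^+\subseteq R_{j-1}\times\mathbb R$, so the image lies in $A_{j-1}$. For $j=1$ this is immediate. $\square$

### 7.5 Proof of the Upper Bounds in Theorem 3.3

The upper bound in (a) is Corollary 4.3(1). For the other two, order the functions $P_e$ ($e\in M$) and $Q_l$ as follows. For $l=L-1,L-2,\dots,1$, list first the $P_e$ whose edge has its tail in $V_l$, and then $Q_l$. Call the resulting list $F_1,\dots,F_k$. By (3),

$$k=|M|+L-1=H-\kappa.$$

Attach a non-bias edge $f_j$ to each $F_j$. If $F_j=P_e$, take an edge entering the tail of $e$. If $F_j=Q_l$, take an edge entering $o_l$. These edges are distinct, since their heads are distinct.

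Suppose that $f_j$ has head $u\in V_l$. The functions before $F_j$ depend only on edges at nodes in layers above $l$ and at nodes of $V_l$ other than $u$. The edge $f_j$ is incident to none of these nodes. Hence

$$F_i\text{ does not depend on }x_{f_j}\quad\text{for }i<j. \tag{5}$$

*The bound in (c).* We apply Lemma 4.5 to $Y=X$, the functions $F_1,\dots,F_{k-1}$ and the coordinates $f_2,\dots,f_k$. Its first hypothesis is (5).

For the second, let $x\in X$ have $x_{f_j}\ne0$, with the head of $f_j$ in $V_l$. The equations $\mu_v(x)=0$ give $T_{l'}(x)>0$ for all $l\le l'<L$. Every $Q_{l'}$ listed before $F_j$ has $l'>l$. By Lemma 4.4, $(F_1,\dots,F_i)$ is therefore regular at $x$ for every $i<j$.

We obtain a continuous injection $X\to\mathbb R^{m-k+1}$. Composing it with $\Psi$ gives $n(\mathcal W)\le m-H+\kappa+1$.

*The bound in (b).* For $w\in\mathcal W^*$, the flow $x=\Psi(w)$ has $T_l(x)>0$ for every hidden layer. In particular $G(x)>0$. The map $x\mapsto(x/G(x),G(x))$ is thus a continuous injection from $\Psi(\mathcal W^*)$ into

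$$Y=\{x\in X:G(x)=1,\ T_l(x)>0\text{ for all }l\}\times\mathbb R\ \subseteq\ \mathbb R^{m+1}.$$

We apply Lemma 4.5 to the $k+1$ functions $G-1,F_1,\dots,F_k$. As coordinates we take $f_1,\dots,f_k$, followed by the added last coordinate.

The first hypothesis follows from (5), because $G$ depends only on edges entering outputs and no function depends on the added coordinate. The second holds at every point of $Y$ by Lemma 4.4. Hence

$$n(\mathcal W^*)\le(m+1)-(k+1)=m-H+\kappa.\qquad\square$$

### 7.6 Proof of the Lower Bounds in Theorem 3.3(a) and (b)

For a hidden node $v$, write a vector in $\mathbb R^{E_v}$ as a pair of blocks $(a,b)$, indexed by $\mathrm{In}(v)$ and $\mathrm{Out}(v)$. Call $(a,b)$ and $(a',b')$ *alike* if each of them has a zero block, or if $(a',b')=(ca,b/c)$ for some $c>0$. Let $\mathbf 1$ denote an all-ones vector, and define

$$\omega(z)=z+\tfrac12\|z\|_\infty\mathbf 1,\qquad z\in\mathbb R^{E_v}.$$

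**Lemma 7.1.** *(i) If $z\ne0$, then $\omega(z)$ and $\omega(-z)$ are not alike.*

*(ii) Let $\bar w'=g_c(\bar w)$. Suppose that, for both $w$ and $w'$, all in-neighbors of $v$ are reachable and all out-neighbors of $v$ are co-reachable. If $c=1$ at every live neighbor of $v$, then $w|_{E_v}$ and $w'|_{E_v}$ are alike.*

*Proof.* (i) Choose $e$ with $|z_e|=\|z\|_\infty$. The $e$-th entries of $\omega(z)$ and $\omega(-z)$ have strictly opposite signs. So the two vectors are not related by a positive scaling, and the block containing $e$ is nonzero in both. Their sum is $\|z\|_\infty\mathbf 1$, so the other block is nonzero in at least one of them.

(ii) Under the hypothesis, $v$ is live exactly when both of its blocks are nonzero. It is live for both $w$ and $w'$ or for neither. If it is live, then all its nonzero edges are live, and the two restrictions are related by the scaling $c_v$. $\square$

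Let $I$ be a set as in (1), possibly empty. Let $C$ consist of the non-spine nodes in the layers of $I$. The sets $E_v$ with $v\in C$ are disjoint, and we call their union $E_C$.

For each hidden node outside $C$, choose an incoming edge whose tail is outside $C$, and call it the *anchor* of the node. If the node has a bias, choose the bias. Let $E_0$ consist of the edges that are neither anchors nor in $E_C$. Then

$$|E_0|+|E_C|=m-H+|C|. \tag{6}$$

For $y\in(0,\infty)^{E_0}$ and $z=(z_v)_{v\in C}\in\mathbb R^{E_C}$, let $\Omega(y,z)$ be the weight vector that equals $1$ on anchors, $y$ on $E_0$, and $\omega(z_v)$ on $E_v$ for each $v\in C$.

**Lemma 7.2.** *If $\Omega(y,z)\approx\Omega(y',-z)$, then $y=y'$ and $z=0$.*

*Proof.* Deleting $C$ leaves a fully connected network with nonempty layers and positive weights. So all edges outside $E_C$ are live for both vectors.

Let $c$ be a scaling that relates the live parts. The anchors equal $1$ in both vectors, so induction over the layers gives $c=1$ outside $C$. Hence $y=y'$. By Lemma 7.1(ii), $\omega(z_v)$ and $\omega(-z_v)$ are alike for every $v\in C$. By Lemma 7.1(i), $z=0$. $\square$

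Suppose that $\mathcal D$ contains the image of $\Omega$, and let $\Phi$ be a complete representation of $\mathcal D$. By Lemma 7.2, the continuous map

$$(\eta,z)\mapsto\Phi\big(\Omega(\tfrac12\mathbf 1+\eta,\,z)\big)$$

identifies no antipodal points of a small sphere about the origin. The Borsuk–Ulam theorem and (6) give

$$n(\mathcal D)\ge m-H+|C|.$$

Negating one coordinate of $\mathcal W$ preserves $\approx$, so we may assume that all prescribed signs are positive. Taking $I=\emptyset$ then proves the lower bound in (a).

Now take $I$ attaining the maximum in (1), so that $|C|=\kappa$. The image of $\Omega$ lies in $\mathcal W^*$ and has positive spine edges. This proves the lower bound in (b), the first inequality in (c), and the optimality of Corollary 4.3(2). $\square$

### 7.7 Proof of the Equality in Theorem 3.3(c)

Choose a nonempty set $I$ attaining the maximum in (1), and put $l_0=\min I$. We may assume that

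$$\text{every hidden node has a bias,}\quad\text{or}\quad l_0=L-1. \tag{7}$$

Indeed, suppose that there are no biases and $L\le3$. Reversing all edges preserves $\approx$. So we may assume that the last hidden layer is a widest one, and take $I=\{L-1\}$.

Keep the notation of Section 7.6, and put $N=m-H+\kappa\ge1$. Suppose for a contradiction that $\Phi:\mathcal W\to\mathbb R^N$ is a complete representation. We construct a map from a closed $N$-manifold to $\mathbb R^N$ that has exactly one zero, of odd local degree.

**Step 1: the manifold.** Write $o=o_{l_0}$. Call a hidden node *early* if its layer is below $l_0$. Call it *late* if its layer is above $l_0$ and it is not in $C$. By (7), the anchor of every late node is a bias. In particular, no edge leaving $o$ is an anchor.

Let $E_+$ consist of the edges in $E_0\setminus E_o$ whose heads lie above layer $l_0$. Each such edge runs from a late node or the constant node to a late node or an output.

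For $u$ early or $u=o$, let $q_u\in\mathbb R^{\mathrm{In}(u)}$ equal $1$ on the anchor and $\frac12$ elsewhere. For an edge set $A$, let $\mathbb S(A)$ be the unit sphere of $\mathbb R^A$ in the maximum norm. Put

$$Z=\prod_{u\text{ early}}\mathbb S(\mathrm{In}(u))\ \times\ \mathbb S(E_o\cup E_+\cup E_C).$$

The index set of each factor contains exactly one anchor, and the remaining indices partition $E_0\cup E_C$. By (6), $Z$ is a closed $N$-manifold.

Write a point of $Z$ as $\zeta=((a_u)_u,(a,b,\eta,z))$. Here $(a,b)$ are the two blocks at $o$, $\eta\in\mathbb R^{E_+}$ and $z\in\mathbb R^{E_C}$. Define two continuous maps $w^\pm:Z\to\mathcal W$ by the following table.

| Edges | $w^+(\zeta)$ | $w^-(\zeta)$ |
|---|---|---|
| $\mathrm{In}(u)$, $u$ early | $a_u$ | $q_u$ |
| $\mathrm{In}(o)$ | $a$ | $q_o$ |
| $\mathrm{Out}(o)$ | $\frac12\mathbf 1$ | $b$ |
| anchors of late nodes | $1$ | $1$ |
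| $E_+$ | $\frac12\mathbf 1+\frac14\eta$ | $\frac12\mathbf 1-\frac14\eta$ |
| $E_v$, $v\in C$ | $\omega(z_v)$ | $\omega(-z_v)$ |

Set $\Delta(\zeta)=\Phi(w^+(\zeta))-\Phi(w^-(\zeta))$. Let $\zeta_0$ be the point with

$$a_u=q_u,\qquad a=q_o,\qquad b=\tfrac12\mathbf 1,\qquad \eta=0,\qquad z=0.$$

Then $w^+(\zeta_0)=w^-(\zeta_0)$, so $\Delta(\zeta_0)=0$.

**Step 2: there is no other zero.** Suppose that $w^+(\zeta)\approx w^-(\zeta)$, and let $c$ relate the live parts.

In both networks, each late node has bias $1$ and is joined to an output by positive edges of $E_+$. So the late nodes and their biases are live, and $c=1$ at these nodes. All edges of $E_+$ are live as well, which gives $\eta=0$.

Each early node has a nonzero incoming block. By induction, all early nodes are reachable in both networks. If an early node is live, then all its nonzero incoming edges are live. Its incoming block has norm $1$ in both networks. A second induction over the layers therefore gives $c=1$ at every live early node.

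Lemma 7.1(ii) now applies at every node of $C\cup\{o\}$. At the nodes of $C$, together with Lemma 7.1(i), it gives $z=0$. At $o$, it says that $(a,\frac12\mathbf 1)$ and $(q_o,b)$ are alike. This means that

$$(a,b)=t\,(q_o,\tfrac12\mathbf 1)\quad\text{for some }t\ge0.$$

Since $\eta=0$ and $z=0$, the vector $(a,b)$ has norm $1$. Hence $t=1$.

It follows that $o$ is live. In $w^-(\zeta)$, every edge entering an early node is positive and leads to $o$ along positive edges, so it is live. Its endpoints have $c=1$. Therefore $a_u=q_u$ for every early node $u$, and $\zeta=\zeta_0$.

**Step 3: the local degree is odd.** Near $\zeta_0$, the anchor coordinate of each factor of $Z$ equals $1$, and the other coordinates vary freely. Their displacements from $\zeta_0$ give a chart $(\xi,z)\in\mathbb R^{E_0}\times\mathbb R^{E_C}$. In this chart,

$$w^\pm=\Omega\big(\tfrac12\mathbf 1+D_\pm\xi,\ \pm z\big),$$

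where $D_+$ and $D_-$ are diagonal. The pair of diagonal entries is $(1,0)$ on edges entering an early node or $o$, $(0,1)$ on edges leaving $o$, and $(\frac14,-\frac14)$ on $E_+$. In particular, $D_+-D_-$ is invertible.

For $0\le s\le1$, replace $D_\pm$ by

$$D_\pm^s=D_\pm-\tfrac s2(D_++D_-),$$

and let $\Delta_s$ be the resulting difference of values of $\Phi$. This is a homotopy on a small ball about the origin, and $\Delta_0=\Delta$.

Since $D_+^s-D_-^s=D_+-D_-$, Lemma 7.2 shows that each $\Delta_s$ vanishes only at the origin. So the local degree does not depend on $s$. At $s=1$ we have $D_-^1=-D_+^1$, so $\Delta_1$ is an odd map. By the Borsuk–Ulam theorem, its local degree is odd.

Thus $\Delta:Z\to\mathbb R^N$ has a single zero, of odd local degree. This contradicts the parity statement in Section 6. Hence $n(\mathcal W)\ge m-H+\kappa+1$, which completes the proof of Theorem 3.3. $\square$
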